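# Riemannian Preconditioned LoRA Attains the Convergence Rate of Full Fine-Tuning at Near-Optimal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian preconditioning turns a LoRA step into a projection of the full gradient onto the adapter's row and column spaces. We show that the part of the gradient missed by this projection also becomes small during training. We consider any nonconvex loss whose gradient is bounded by $M$ and $L$-Lipschitz in nuclear norm, with initial gap $\Delta$. We run scaled gradient descent with weight decay, a clipped step size and inverse-polynomially small noise. At rank $\tilde O(M^2/\epsilon^2)$, it brings the gradient of the *full fine-tuning loss* below $\epsilon$ in $\tilde O(L\Delta/\epsilon^2+M/\epsilon)$ iterations. Up to logarithms, the leading term is the worst-case complexity of full fine-tuning itself, and no smaller rank suffices for any method. The width enters only through logarithms. We assume no convexity, restricted isometry, low-rank solution or spectral initialization. The proof shows that unused columns of the adapter act as a Gaussian sketch of the training dynamics, and that this sketch stays accurate although the dynamics depend on it.

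## 1. Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2021) fine-tunes a pretrained matrix $W\in\mathbb R^{m\times n}$ by training factors $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Write $f(X)=\mathcal L(W+X)$ for the loss of full fine-tuning, so that LoRA minimizes $f(BA)$. Zhang & Pilanci (2024) proposed training the factors by scaled gradient descent (scaled GD),

$$
B\leftarrow B-\eta\,(\nabla_B\mathcal L)(AA^T+\delta I)^{-1},\qquad
A\leftarrow A-\eta\,(B^TB+\delta I)^{-1}(\nabla_A\mathcal L).
\tag{1}
$$

They observed that (1) projects the full gradient onto the subspaces of the adapter, and argued that it should therefore behave more like full fine-tuning. Their convergence theorem covers a convexified two-layer ReLU model. It requires restricted isometry, nearly orthogonal activation patterns, an exactly low-rank target and a spectral initialization.

The projection argument leaves a basic question open: what happens to the rest of the gradient? Later convergence results for LoRA on general losses bound the factor gradients (Mu & Klabjan, 2026; Wang et al., 2026) or the projected gradient (Andriianov et al., 2026). These can vanish while $\nabla f$ is large. For example, the factor gradients vanish at $A=0$, $B=0$ for every loss.

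We answer the question for update (1). After $T$ steps at rank $r$, with suitable hyperparameters, most iterates satisfy

$$
\|\nabla f(B_tA_t)\|_F^2\le\tilde O\left(\frac{L\Delta}{T}+\frac{M^2}{r}+\frac{M^2}{T^2}\right).
\tag{2}
$$

The first term is the rate of gradient descent on all $mn$ weights. The second is unavoidable for any adapter of rank $r$, and the third is of lower order. The algorithm never merges, restarts or refactorizes the adapter.

Section 3 describes the mechanism. Section 4 gives the algorithm and assumptions, and Section 5 states the theorems and lower bounds. Section 6 discusses earlier work. All proofs are in the appendix.

## 2. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $\sigma_i$ are in decreasing order, and $[P;Q]$ denotes vertical stacking. We set $d=m+n$ and

$$\mathcal S(G)=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$

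The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors.

## 3. Theoretical Insights

This section is informal. Let $X=BA$, $G=\nabla f(X)$ and

$$\Pi_B=B(B^TB+\delta I)^{-1}B^T,\qquad \Pi_A=A^T(AA^T+\delta I)^{-1}A.$$

To first order, (1) moves $X$ by $-\eta(\Pi_BG+G\Pi_A)$. A descent argument controls these two projections, but not

$$G^\perp=(I-\Pi_B)^{1/2}\,G\,(I-\Pi_A)^{1/2}.$$

Now read (1) column by column. Every column of $[B;A^T]$ is multiplied by the same $d\times d$ matrix, which is similar to $I-(\eta/\delta)\mathcal S(G^\perp)$. Unused columns therefore run a power method on exactly the part of the gradient that the adapter misses.

Suppose that $G$ is constant. Its $i$-th singular direction enters the adapter after time about $\delta/\sigma_i$, up to a logarithm. Until then it contributes $\sigma_i^2$ to $\|G^\perp\|_F^2$. All directions grow in parallel, so the total missed descent is about $\delta\sum_i\sigma_i=\delta\|G\|_*$.

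Three difficulties arise for a general loss.

**The adapter could run out of unused columns.** At a stationary point with weight decay $\lambda$, each direction in use requires a singular value $\lambda$ of $G$. Hence at most $M/\lambda$ directions are in use. Lemma A.2 proves a bound of this order at all times, up to a logarithm.

**The gradient depends on the columns that search for it.** It could therefore stay orthogonal to them. Lemma A.4 shows that small noise hides the unused columns from the dynamics. Only directions that have already been amplified become visible, and there are few of them.

**The gradient moves and need not have a spectral gap.** Lemma A.5 handles all its directions together with a matrix logarithm potential.

## 4. Algorithm and Assumptions

### 4.1. Algorithm and Implementation

Let $f_t$ be the mini-batch loss at step $t$. Full-batch training is the case $f_t=f$.

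> **Algorithm 1: Scaled GD with weight decay and small noise.**
> For $t=0,\dots,T-1$, let $X_t=B_tA_t$ and $G_t=\nabla f_t(X_t)$.
>
> 1. Form the factor gradients $\nabla_B=G_tA_t^T+\lambda B_t$ and $\nabla_A=B_t^TG_t+\lambda A_t$.
> 2. Compute their Riemannian norm and the step size:
> $$D_t^2=\|\nabla_B(A_tA_t^T+\delta I)^{-1/2}\|_F^2+\|(B_t^TB_t+\delta I)^{-1/2}\nabla_A\|_F^2,$$
> $$\eta_t=\frac{\gamma\delta}{\epsilon+\|G_t\|_F+D_t^2/\epsilon}.$$
> 3. Update both factors simultaneously by (1), using $\nabla_B$, $\nabla_A$ and $\eta_t$.
> 4. To every row of $B$ and every column of $A$, add an independent centered Gaussian vector with covariance $\nu^2(B_t^TB_t+A_tA_t^T+\nu^2\delta I)$.

Beyond gradient evaluation, a step costs $O(dr^2+r^3)$, as (1) does. The only additional gradient information is the scalar $\|G_t\|_F$. It also appears in the step size of Mu & Klabjan (2026), and it can be computed from layer inputs and backpropagated signals without storing $G_t$.

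### 4.2. Assumptions on the Loss

**Assumption 4.1.** For all $X,X'$:

1. $f(0)-\inf f\le\Delta$;
2. $\|\nabla f(X)\|_*\le M$;
3. $\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|_F$.

Each $f_t$ also satisfies conditions 2 and 3, and the sequence $(f_t)$ is independent of the injected noise.

The nuclear norm arises naturally from backpropagation. The gradient of one example is an outer product $u(X)x(X)^T$ of a backpropagated signal and a layer input. Suppose these vectors have norms at most $M_u,M_x$ and Lipschitz constants $L_u,L_x$. Then conditions 2 and 3 hold with $M=M_uM_x$ and $L=M_uL_x+L_uM_x$. Averaging over examples preserves both bounds, even when the averaged gradient has full rank.

For a concrete case, take a two-layer network in the feature-learning scaling,

$$\hat y(x)=\frac1m\sum_{j=1}^m c_j\,\phi\big(\sqrt m\,[(W+X)x]_j\big),\qquad |c_j|,\ \|x\|,\ |\phi'|,\ |\phi''|\le1.$$

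Its gradient is $ux^T$ with $u_j=m^{-1/2}c_j\phi'(\sqrt m\,[(W+X)x]_j)$. The vector $u$ has norm at most $1$ and is $1$-Lipschitz in $X$. For logistic loss we obtain $M=1$ and $L=2$, for every width, pretrained matrix and dataset.

## 5. Convergence Theory

Fix an accuracy $0<\epsilon\le M$ and a failure probability $\rho\in(0,1)$. For a sufficiently large absolute constant $C_0$, let

$$\Lambda=d+r+T+\frac M\epsilon+\frac1\rho,\qquad 0<\nu\le\Lambda^{-C_0},\qquad \ell=\log\frac1\nu.$$

Write $e_t=\|G_t-\nabla f(X_t)\|_F$ for the mini-batch error.

**Theorem 5.1 (Convergence of the Full Gradient).** *Suppose Assumption 4.1 holds and*

$$r\ge\ell^{10}\frac{M^2}{\epsilon^2},\qquad T\ge\ell^9\left(\frac{L\Delta}{\epsilon^2}+\frac M\epsilon\right).$$

*Run Algorithm 1 from $A_0=0$, $B_0=0$ with*

$$\gamma=\ell^{-2},\qquad \delta=\frac{\epsilon}{L\ell},\qquad \lambda=\frac{\ell^3M}{r}.$$

*With probability at least $1-\rho$ over the injected noise, the following holds. If $e_t\le\epsilon/\ell^3$ for all $t<T$, then*

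$$\|\nabla f(B_tA_t)\|_F\le\epsilon$$

*for all but at most $T/\ell$ of the indices $t<T$.*

*If also $T\ge\ell^2r$, the same holds from $B_0=0$ and any fixed $A_0$ with $\|A_0\|_F^2\le\delta$.*

*Proof.* See Appendix A. ∎

The conditions can be met with $\ell=O(\log(d+M/\epsilon+L\Delta/\epsilon^2+1/\rho))$. Solving them for $\epsilon$ gives (2).

Full-batch training has $e_t=0$. If each example satisfies conditions 2 and 3, McDiarmid's inequality shows that fresh batches of size $\ell^8M^2/\epsilon^2$ meet the requirement on $e_t$ with probability $1-\rho$. Appendix A.7 treats several adapted layers.

If $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|_F^2\ge2\mu(f-\inf f)$, the same iterates are within $\epsilon^2/(2\mu)$ of the global minimum of full fine-tuning.

The same rank also suffices under ordinary smoothness, at the price of more iterations.

**Theorem 5.2 (Frobenius Smoothness).** *Replace the nuclear norm in condition 3 by the Frobenius norm. Theorem 5.1 remains true with*

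$$\delta=\frac{\lambda}{L\ell},\qquad T\ge\ell^6\left(\frac{L\Delta r}{M\epsilon}+\frac M\epsilon\right).$$

*At the smallest permitted rank, this is $\tilde O(ML\Delta/\epsilon^3+M/\epsilon)$ iterations.*

*Proof.* See Appendix B. ∎

The next result supplies the corresponding lower bounds. Its second part is a consequence of Carmon et al. (2020).

**Proposition 5.3 (Lower Bounds).**

*(a) Let $\epsilon\le\min\{M/2,\ L\Delta/(4M)\}$ and $m,n\ge M^2/(4\epsilon^2)$. Some convex loss satisfying Assumption 4.1 has $\|\nabla f(X)\|_F>\epsilon$ at every $X$ of rank at most $M^2/(16\epsilon^2)$.*

*(b) Let $M\ge C\sqrt{L\Delta}$ and let $n$ be sufficiently large. Every deterministic first-order method, with no rank constraint, needs $cL\Delta/\epsilon^2$ queries to find an $\epsilon$-stationary point of some loss satisfying Assumption 4.1.*

*Proof.* See Appendix C. ∎

In the range of part (a), the term $M/\epsilon$ in Theorem 5.1 is dominated by $L\Delta/\epsilon^2$. A single run of scaled GD therefore meets both lower bounds up to logarithms.

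## 6. Literature Review

### 6.1. Scaled Gradient Descent

The metric behind (1) is due to Mishra et al. (2012). Tong et al. (2021) proved local linear convergence for low-rank estimation at a rate independent of the condition number. Xu et al. (2023) treated the damped method from small random initialization under restricted isometry. The view of small initialization as a power method appears in Stöger & Soltanolkotabi (2021). Almansoori et al. (2026) relate preconditioned LoRA to subspace iteration.

The closest algorithm to ours is the perturbed preconditioned method of Zhang et al. (2023), which builds on Jin et al. (2017). It finds second-order stationary points of the factored objective. Rank deficiency at such points certifies optimality for convex problems (Burer & Monteiro, 2005), and Kim et al. (2025) develop this idea for LoRA with weight decay.

That route already suggests the rank $M^2/\epsilon^2$, since $\|G\|\le\lambda$ implies $\|G\|_F^2\le\lambda M$. However, it must detect curvature of size $\lambda\approx\epsilon^2/M$. The cited saddle-escape bounds scale with the inverse fourth power of that curvature, and they depend on the size of the factors. Our proof does not use second-order stationarity or a Lipschitz Hessian.

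### 6.2. Convergence of LoRA

Under Frobenius smoothness and a lower bound on the loss, Mu & Klabjan (2026) prove convergence of the factor gradients of unpreconditioned LoRA. Wang et al. (2026) improve the complexity to $O(\epsilon^{-4})$. Neither assumes condition 2. Proposition 5.3(a) shows that some such condition is needed to control the full gradient at a rank independent of width.

LoRA-Pro (Wang et al., 2025) and Takeda et al. (2026) match the full gradient as closely as possible within the tangent space. Andriianov et al. (2026) prove convergence of the tangent projection. Ouyang et al. (2026) compensate explicitly for the normal component. Malinovsky et al. (2024) control the full gradient by merging fresh random adapters into the weights, so their accumulated update does not keep a fixed rank. Classical error bounds for dynamical low-rank approximation assume that the normal component is small (Kieri et al., 2016).

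We know of no earlier full-gradient guarantee for scaled GD on general nonconvex losses.

### 6.3. Proof Techniques

Linear sketches can fail under adaptive inputs (Hardt & Woodruff, 2013). Protecting internal randomness with noise is an idea from robust streaming (Hassidim et al., 2020). Conditioning a Gaussian matrix on adaptive queries is standard in query lower bounds (Simchowitz et al., 2018). Our logarithmic potential draws on matrix exponentiated gradient (Tsuda et al., 2005) and fixed-share tracking (Herbster & Warmuth, 1998).

## 7. Conclusion

The preconditioner of Zhang & Pilanci (2024) lets a fixed-rank adapter find stationary points of the full fine-tuning loss at the full fine-tuning rate, with nearly the smallest possible rank.

The logarithmic factors are large and have not been optimized, so the theorem makes no prediction at ranks such as $4$ or $16$. The proof uses small initialization, injected noise and weight decay applied before preconditioning. Removing the noise and treating scaled AdamW remain open.

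## Appendix A. Proof of Theorem 5.1

### A.1. Setup and Descent

Condition on the mini-batch losses. We drop the index $t$ when it is clear. Rescale by setting

$$P=B/\sqrt\delta,\qquad Q=A^T/\sqrt\delta,\qquad F=[P;Q],\qquad h=\eta/\delta.$$

Let $N_P=I+P^TP$ and $R_P=(I+PP^T)^{-1}$, and define $N_Q,R_Q$ likewise. Then $R_PP=PN_P^{-1}$ and $I-R_P=PN_P^{-1}P^T$. Put $R=R_P\oplus R_Q$.

With $V_P=GQ+\lambda P$ and $V_Q=G^TP+\lambda Q$, the noiseless increment $\dot F=[\dot P;\dot Q]$ and the norm $D$ are

$$\dot P=-hV_PN_Q^{-1},\qquad \dot Q=-hV_QN_P^{-1},\qquad D^2=\|V_PN_Q^{-1/2}\|_F^2+\|V_QN_P^{-1/2}\|_F^2.$$

Let $\Xi_t\in\mathbb R^{d\times d}$ and $Z_t\in\mathbb R^{d\times r}$ be independent standard Gaussian matrices. Since $PN_Q^{-1}=P-PQ^TR_QQ$, Algorithm 1 has the same law as

$$F_{t+1}=\Theta_tF_t+\nu^2Z_{t+1},\qquad \Theta_t=\theta_t(F_t)+\nu\Xi_t,\tag{3}$$

where

$$\theta_t(F)=(1-h\lambda)I-h\,\mathcal S(G-\lambda PQ^T)R$$

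and $h,G,R$ are evaluated at $F$. The step size rule gives

$$\max\{h\epsilon,\ h\|G\|_F,\ hD\}\le\gamma,\qquad hD^2\le\gamma\epsilon,\qquad \|\dot F\|_F\le hD.\tag{4}$$

Set $\epsilon_0=\epsilon/\ell^3$ and $b_t=D_t+\epsilon_0$. The parameter choices imply

$$\ell\lambda M\le\epsilon_0^2,\qquad \lambda\le\epsilon_0,\qquad \lambda\sqrt r\le\epsilon,\qquad L\delta\le\epsilon.\tag{5}$$

We write $\mathrm{poly}$ for a quantity at most $\Lambda^C$, with $C$ independent of $C_0$. Taking $C_0$ large makes $\ell$ larger than any required absolute constant.

Let $\mathcal E$ be the event $\sum_{t<T}(\|\Xi_t\|_F^2+\|Z_{t+1}\|_F^2)\le\Lambda^6$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\rho/2$. On $\mathcal E$, induction using (4) shows that $\|F_t\|_F\le t+1\le\Lambda$ and that each noise increment has norm at most $\nu\cdot\mathrm{poly}$. Also $D\le CM\Lambda$, so $h\lambda\ge1/\mathrm{poly}$. Hence

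$$\nu\cdot\mathrm{poly}\le\min\{h_t\lambda,\ 1/T\}.\tag{6}$$

Finally, $\theta_t$ is $\mathrm{poly}$-Lipschitz on the ball $\|F\|_F\le\Lambda+1$. Indeed, $G/\epsilon$ is bounded and Lipschitz there with polynomial constants, because $L\delta\le\epsilon$. The same then holds for $D^2/\epsilon^2$ and $h\epsilon$.

Lemmas A.1–A.3 are deterministic statements on $\mathcal E$.

**Lemma A.1 (Descent).** *We have $\|X_{t+1}-X_t\|_F\le3\delta h_tb_t$. If all $e_t\le\epsilon_0$, then*

$$\sum_{t<T}h_tb_t^2\le C\Big(\frac\Delta\delta+\epsilon_0+\epsilon_0^2\sum_{t<T}h_t\Big).$$

*Proof.* The noiseless change in $X$ is $\delta(\dot PQ^T+P\dot Q^T+\dot P\dot Q^T)$, of Frobenius norm at most $2\delta hD$. By (6), noise adds at most $\delta h\lambda$. This proves the first claim.

Let $J=f(X)+\frac12\lambda\delta\|F\|_F^2$. By smoothness, (4) and (5), its noiseless change is at most

$$-\delta hD^2+\tfrac12\delta(\|G\|+\lambda)h^2D^2+2L\delta^2h^2D^2+2\delta hDe\ \le\ -\tfrac12\delta hD^2+4\delta he^2.$$

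Noise adds at most $\delta M\nu\cdot\mathrm{poly}\le\delta h\lambda M\le\delta h\epsilon_0^2$. Sum over $t$ and use $J_0-J_T\le\Delta+\lambda\delta/2$. ∎

### A.2. The Rank in Use

Define the effective rank

$$\kappa=\operatorname{tr}(I-R)=2r-\operatorname{tr}N_P^{-1}-\operatorname{tr}N_Q^{-1}.$$

**Lemma A.2 (Effective Rank).** *At every step, $\kappa\le C\ell M/\lambda$ and*

$$\|G\|_F^2\le\|R_P^{1/2}GR_Q^{1/2}\|_F^2+Cb^2.\tag{7}$$

*Proof.* **Step 1: imbalance.** We have $P^TV_P-V_Q^TQ=\lambda(N_P-N_Q)$. Multiply by $N_P^{-1/2}$ on the left and $N_Q^{-1/2}$ on the right. Taking squared Frobenius norms gives

$$\lambda^2\big(\operatorname{tr}(N_PN_Q^{-1})+\operatorname{tr}(N_QN_P^{-1})-2r\big)\le2D^2.$$

Equivalently,

$$\lambda^2\big(\|PN_Q^{-1/2}\|_F^2+\|QN_P^{-1/2}\|_F^2\big)\le2D^2+\lambda^2\kappa.\tag{8}$$

**Step 2: singular value dynamics.** Interpolate a noiseless step by $P_u=P+u\dot P$ and $Q_u=Q+u\dot Q$, for $u\in[0,1]$. Put

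$$\tilde P_u=[P_u;I],\qquad \tilde Q_u=[Q_u;I],\qquad \tilde X_u=\tilde P_u\tilde Q_u^T.$$

The nonzero singular values $\mu_1\ge\dots\ge\mu_r$ of $\tilde X_u$ are those of $N_{P_u}^{1/2}N_{Q_u}^{1/2}$, so they are at least $1$. We claim that

$$\frac{d}{du}\tilde X_u=-h\lambda\,\mathcal D_u+E_u,\qquad \|E_u\|_*\le ChM,$$

where $\mathcal D_u=[P_u;0]N_{Q_u}^{-1}\tilde Q_u^T+\tilde P_uN_{P_u}^{-1}[Q_u;0]^T$.

By symmetry it suffices to examine $\dot P\tilde Q_u^T$. Its gradient part $-hGQN_Q^{-1}\tilde Q_u^T$ has nuclear norm at most $2hM$. For its decay part, use

$$PN_Q^{-1}-P_uN_{Q_u}^{-1}=\big(PN_Q^{-1}(N_{Q_u}-N_Q)-u\dot P\big)N_{Q_u}^{-1}$$

and $N_{Q_u}-N_Q=u(Q^T\dot Q+\dot Q^TQ_u)$. The resulting error has nuclear norm at most

$$h\lambda\big(2\|PN_Q^{-1/2}\|_F+\sqrt r\big)hD\le Ch^2D(D+\epsilon)\le ChM.$$

Here we used (8) with $\kappa\le2r$, together with (4) and (5). This proves the claim.

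Let $(\mu,y,z)$ be a nonzero singular triple of $\tilde X_u$, and put $p=\tilde P_u^Ty$ and $q=\tilde Q_u^Tz$. Then $N_{P_u}q=\mu p$, $N_{Q_u}p=\mu q$ and $p^Tq=\mu$. It follows that $[P_u;0]^Ty=p-q/\mu$ and $N_{Q_u}^{-1}q=p/\mu$. With the symmetric identities, this gives

$$y^T\mathcal D_uz=\frac{\|p\|^2+\|q\|^2-2}{\mu}\ge2\Big(1-\frac1\mu\Big)\ge\min\{\mu-1,1\}.$$

Write $x_j=\mu_j-1$, with $x_j=0$ for $j>r$, and let $k=\lceil CM/\lambda\rceil$. First-order perturbation theory for singular values yields, for almost every $u$,

$$\frac{dx_j}{du}\le h\lambda\big(v_j-\min\{x_j,1\}\big),\qquad v_j\ge0,\quad \sum_jv_j\le k.\tag{9}$$

**Step 3: induction over scales.** Suppose $x_{i+1}\le s$ along the whole interpolated trajectory, where $s\ge1$. By (9), the tail $\tau=\sum_{j>i}x_j$ satisfies $d\tau/du\le h\lambda(k-\tau/s)$.

We always have $\sum_jx_j\le\frac12\|F\|_F^2$, so initially $\tau\le1/2$. By (6), the noise jumps add at most $1$ in total. Thus $\tau\le2ks$ throughout, and $x_{i+4k+1}\le s/2$ throughout.

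Start with $i=0$ and the least power of two $s\ge\Lambda^2$. After $O(\ell)$ repetitions we reach $s=1$, where the remaining tail is at most $2k$. Hence $\sum_j\min\{x_j,1\}\le C\ell k$. Since

$$\sum_j\mu_j^{-1}=\|N_P^{-1/2}N_Q^{-1/2}\|_*\le\tfrac12\big(\operatorname{tr}N_P^{-1}+\operatorname{tr}N_Q^{-1}\big),$$

we conclude that $\kappa\le2\sum_j(1-1/\mu_j)\le C\ell M/\lambda$.

**Step 4: proof of (7).** Apply $1-xy\le(1-x)+(1-y)$, valid on $[0,1]^2$, in eigenbases of $R_P$ and $R_Q$. This gives

$$\|G\|_F^2-\|R_P^{1/2}GR_Q^{1/2}\|_F^2\le\|GQN_Q^{-1/2}\|_F^2+\|G^TPN_P^{-1/2}\|_F^2.$$

By (8), the right side is at most $C(D^2+\lambda^2\kappa)$. By (5), $\lambda^2\kappa\le C\epsilon_0^2$. ∎

### A.3. A Change of Coordinates

Define block-diagonal matrices by

$$\Gamma_0=R_0^{1/2},\qquad H_t=(\Gamma_tR_{t+1}^{-1}\Gamma_t^T)^{-1/2},\qquad \Gamma_{t+1}=H_t\Gamma_t.$$

Then $\Gamma_t^T\Gamma_t=R_t$, so $\|\Gamma_t\|\le1$ and $\|\Gamma_t^{-1}\|\le2\Lambda$. Define $K_t$ by

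$$\Gamma_{t+1}\Theta_t\Gamma_t^{-1}=(1-h_t\lambda)(I+K_t).\tag{10}$$

**Lemma A.3 (One Step).** *We have $\|H-I\|_F\le Chb$ and*

$$\|K\|\le C\gamma,\qquad \|K\|_*\le C\ell hM,\qquad \|K+h\,\Gamma\mathcal S(G)\Gamma^T\|_F\le Chb.$$

*Proof.* Write $\Gamma=\Gamma_P\oplus\Gamma_Q$. The matrices $\Gamma_PP$ and $\Gamma_QQ$ have operator norm at most $1$ and squared Frobenius norm at most $\kappa$. Up to a noise term covered by (6), the first block of $H^{-2}-I$ is

$$\Gamma_P\big(\dot PP^T+P\dot P^T+\dot P\dot P^T\big)\Gamma_P^T.$$

Its Frobenius norm is at most $3hD$. Substituting the formula for $\dot P$ bounds its nuclear norm by $2h(M+\lambda\kappa)+h^2D^2\le C\ell hM$. The second block is treated identically. Since $hb\le2\gamma$, we obtain $\|H-I\|_F\le Chb$ and $\|H-I\|_*\le C\ell hM$.

Because $R\Gamma^{-1}=\Gamma^T$,

$$I+K=H\left(I-\frac{h}{1-h\lambda}\,\Gamma\mathcal S(G-\lambda PQ^T)\Gamma^T+\frac{\nu}{1-h\lambda}\,\Gamma\Xi\Gamma^{-1}\right).$$

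The matrix $\lambda\Gamma\mathcal S(PQ^T)\Gamma^T$ has operator norm at most $\lambda$. Its nuclear norm is at most $C\lambda\kappa\le C\ell M$, and its Frobenius norm is at most $C\lambda\sqrt\kappa\le C\epsilon_0$. Expand the product and use $h\|G\|_F\le\gamma$, $\|G\|_*\le M$ and (6). ∎

### A.4. Unused Columns Detect Every Expanding Direction

Split time into windows $[s_j,s_{j+1})$, with $s_0=0$. Close a window as soon as its sum $\lambda\sum_th_t$ reaches $10\ell$, or at time $T$. This sum is always at most $11\ell$, and it is at least $10\ell$ except possibly in the last window. Call window $j$ *admissible* if $j\ge1$, or if $j=0$ and $A_0=0$.

Let $\Phi(t,u)=\Theta_{t-1}\cdots\Theta_u$, with $\Phi(t,t)=I$.

**Lemma A.4 (Bounded Products).** *With probability at least $1-\rho$, the event $\mathcal E$ holds and every admissible window satisfies*

$$\|\Phi(t,u)\|\le\nu^{-3}\qquad\text{for all }s_j\le u\le t\le s_{j+1}.$$

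*Proof.* **Step 1: revealed directions.** Fix deterministic times $0\le s\le s'<T$ and condition on the history up to $F_s$. Put

$$\mathbf Z=[Z_{s+1};\dots;Z_T],\qquad \Psi_t=[\Phi(t,s+1),\dots,\Phi(t,t),0,\dots,0].$$

By (3), $F_t=\Phi(t,s)F_s+\nu^2\Psi_t\mathbf Z$.

Define increasing orthogonal projections $\Pi_t$, starting from $\Pi_s=0$. To obtain $\Pi_{t+1}$, add to the range of $\Pi_t$ the right singular vectors of $\Psi_{t+1}(I-\Pi_t)$ with singular value above $\Lambda^3$. We call these vectors *revealed*, and choose and order them by a fixed measurable rule. They are orthonormal. Those revealed by time $t$ are supported on the blocks of index at most $t$, and $\|\Psi_t(I-\Pi_t)\|\le\Lambda^3$.

Define the visible part of the iterate by

$$F_t^{\rm vis}=\Phi(t,s)F_s+\nu^2\Psi_t\Pi_t\mathbf Z.$$

Then

$$\|F_t-F_t^{\rm vis}\|_F\le\nu^2\Lambda^3\|\mathbf Z\|_F.\tag{11}$$

Let $q=\lfloor r/2\rfloor$. Let $U\in\mathbb R^{r\times q}$ contain orthonormal eigenvectors for the $q$ smallest eigenvalues of $(F_{s'}^{\rm vis})^TF_{s'}^{\rm vis}$. Let $\Omega$ have as columns the first $q$ vectors revealed after time $s'$, or all of them if there are fewer. Call $(s,s')$ *bad* if

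$$\|y^T\Omega^T\mathbf ZU\|<\sqrt\nu\,\|y\|\quad\text{for some }y.$$

All these objects are functions of $(\mathbf Z,\Theta_s,\dots,\Theta_{T-1})$.

**Step 2: bad pairs are unlikely.** Consider an auxiliary process with the same definitions, except that

$$\Theta_t=\theta_t(F_t^{\rm vis})+\nu\Xi_t.$$

Condition on its matrices $\Xi_t$. Each new revealed vector $w_i$ is then determined by the earlier answers $w_1^T\mathbf Z,\dots,w_{i-1}^T\mathbf Z$, and is orthogonal to the earlier vectors. By rotational invariance, $w_i^T\mathbf Z$ is standard Gaussian conditionally on those answers. The matrix $U$ is determined by the answers up to time $s'$.

After padding with independent rows, $\Omega^T\mathbf ZU$ is therefore a standard Gaussian $q\times q$ matrix. If its least singular value is below $\sqrt\nu$, some row is within $\sqrt{q\nu}$ of the span of the others. This has probability at most $q^{3/2}\sqrt\nu$.

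Now couple the real and auxiliary processes with the same $\mathbf Z$. While their histories agree, couple the next matrices $\Theta_t$ maximally. Their conditional laws are Gaussian with covariance $\nu^2I$. If $\|\mathbf Z\|_F\le\Lambda^3$ and $\|F_t\|_F\le\Lambda$, then (11) and the Lipschitz bound on $\theta_t$ show that their means differ by at most $\nu^2\cdot\mathrm{poly}$. Their total variation distance is then at most $\nu\cdot\mathrm{poly}$.

Summing over steps, the probability that the real process satisfies $\mathcal E$ and $(s,s')$ is bad is at most $\sqrt\nu\cdot\mathrm{poly}$. A union bound shows that, with probability at least $1-\rho$, the event $\mathcal E$ holds and no pair is bad. Fix such an outcome of the real process. The rest of the proof is deterministic.

**Step 3: few vectors are revealed.** For window $j\ge1$, take $(s,s')=(s_{j-1},s_j)$. For an admissible window $j=0$, take $s=s'=0$. Lemma A.3 gives

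$$\sum_{s\le t<s_{j+1}}\|K_t\|_*\le C\ell^2M/\lambda=Cr/\ell.\tag{12}$$

Let $\Sigma_t=\Psi_t(I-\Pi_t)\Psi_t^T$. The matrix $\Sigma_{t+1}$ is obtained from $\Theta_t\Sigma_t\Theta_t^T+I$ by setting its eigenvalues above $\Lambda^6$ to zero, one for each revealed vector. Consider

$$\pi_t=\log\det\big(I+\Lambda^{-2}\Gamma_t\Sigma_t\Gamma_t^T\big)\ge0,\qquad \pi_s=0.$$

For $Y\succeq0$ and any square matrix $V$,

$$\det(I+VYV^T)\le\det(I+Y)\prod_i\max\{1,\sigma_i(V)^2\}.$$

To see this, raise the eigenvalues of $V^TV$ that are below $1$ to $1$, obtaining $V_+\succeq I$. The left side is at most $\det V_+\det(V_+^{-1}+Y)$.

Since $\sigma_i(I+K)\le1+\sigma_i(K)$, multiplication by the matrix in (10) raises the potential by at most $2\|K_t\|_*$. Adding $I$ to $\Sigma$ raises it by at most $d/\Lambda^2\le1/T$. Removing an eigenvalue $\alpha>\Lambda^6$ of $\Sigma$, with unit eigenvector $v$, multiplies the determinant by

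$$1-\alpha\,v^T(\Lambda^2R^{-1}+\Sigma)^{-1}v\le1-\frac{\alpha}{\Lambda^6+\alpha}\le\frac12.$$

By (12), at most $Cr/\ell$ vectors are revealed by time $s_{j+1}$.

**Step 4: half the columns are unused.** We claim that

$$\|F_{s'}^{\rm vis}U\|\le\nu^9.\tag{13}$$

For $j=0$, the left side is zero. For $j\ge1$, the scalar factors in (10) over $[s,s')$ have product at most $\nu^{10}$.

For every $k$, the product of the $k$ largest singular values is submultiplicative. For $(I+K_{s'-1})\cdots(I+K_s)$, it is therefore at most $\exp(\sum_t\|K_t\|_*)$. By (12), at most $Cr/\ell$ singular values of this matrix exceed $2$.

Thus $\Phi(s',s)F_s$ is within $\nu^{10}\cdot\mathrm{poly}\le\nu^9$ of a matrix of rank at most $Cr/\ell$. By Step 3, the other term of $F_{s'}^{\rm vis}$ also has rank at most $Cr/\ell$. These ranks sum to at most $r/2$, which proves (13).

**Step 5: conclusion.** Fix $s'<t\le s_{j+1}$, and let $\Omega_t$ contain the vectors revealed during $(s',t]$. By Step 3 they are among the columns of $\Omega$. The support property gives

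$$F_t^{\rm vis}U=\Phi(t,s')F_{s'}^{\rm vis}U+\nu^2(\Psi_t\Omega_t)(\Omega_t^T\mathbf ZU).$$

Put $x=\|\Psi_t(I-\Pi_{s'})\|$. For $s'<u\le t$, the matrix $\Phi(t,u)$ is a block of $\Psi_t(I-\Pi_{s'})$, so its norm is at most $x$. Consequently $\|\Phi(t,s')\|\le x\|\Theta_{s'}\|\le x\cdot\mathrm{poly}$.

Since $(s,s')$ is not bad, (13) yields

$$x\le\Lambda^3+\|\Psi_t\Omega_t\|\le\Lambda^3+\nu^{-5/2}\big(\Lambda+1+\nu^9x\cdot\mathrm{poly}\big).$$

The last term can be absorbed on the left. Hence $x\le\nu^{-5/2}\cdot\mathrm{poly}$, which proves the lemma. ∎

### A.5. Bounded Products Force a Small Gradient

We use the following theorem of Caspers et al. (2015): self-adjoint matrices satisfy $\sigma_i(|S|-|S'|)\le C\|S-S'\|_*/i$ for all $i$. Write $S^\pm=(|S|\pm S)/2$. Summing over $i\le d$ gives

$$\|S^--(S')^-\|_*\le C\ell\,\|S-S'\|_*.\tag{14}$$

**Lemma A.5 (Logarithmic Potential).** *Assume the conclusion of Lemma A.4 and $e_t\le\epsilon_0$ for all $t$. On an admissible window $\mathcal I$, let $\bar G_t$ be any matrices with $\|\bar G_t\|_*\le M$. Put $\bar b_t=b_t+\|\nabla f(X_t)-\bar G_t\|_F$. Then*

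$$\sum_{t\in\mathcal I}h_t\|\nabla f(X_t)\|_F^2\le C\ell M+C\ell^2\sum_{t,t+1\in\mathcal I}\|\bar G_{t+1}-\bar G_t\|_*+C\ell^4\sum_{t\in\mathcal I}h_t\bar b_t^2.$$

*Proof.* Let $S_t=\Gamma_t\mathcal S(\bar G_t)\Gamma_t^T$ and $a_t=\|R_P^{1/2}\bar G_tR_Q^{1/2}\|_F$. The nonzero eigenvalues of $S_t$ are plus and minus the nonzero singular values of $R_P^{1/2}\bar G_tR_Q^{1/2}$. Thus $\|S_t^-\|_F=a_t$ and $\operatorname{tr}S_t^-\le M$.

For $\mathcal I=[s_j,s_{j+1})$, define

$$Y_t=\Gamma_t\Big(\sum_{u=s_j}^t\Phi(t,u)\Phi(t,u)^T\Big)\Gamma_t^T.$$

By Lemma A.4 and (10),

$$\|\log Y_t\|\le7\ell,\qquad Y_{t+1}\succeq(1-h\lambda)^2(I+K)Y_t(I+K)^T.\tag{15}$$

**Step 1: one increment.** For $u\in[0,1]$, let $Y(u)=(I+uK)Y_t(I+uK)^T$. Its derivative is $K_uY+YK_u^T$, where $K_u=K(I+uK)^{-1}$. Lemma A.3 gives

$$K_u=-hS+E_u,\qquad \|E_u\|_F\le Ch(\bar b+\gamma a).$$

Differentiating the logarithm gives $\frac{d}{du}\log Y(u)=\mathcal T(K_u)$, where

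$$\mathcal T(E)=\int_0^\infty(Y+zI)^{-1}(EY+YE^T)(Y+zI)^{-1}\,dz.$$

Work in an eigenbasis of $Y(u)$, with eigenvalues $y_i$. On symmetric matrices, $\mathcal T$ multiplies entry $(i,k)$ by

$$\tau_{ik}=(y_i+y_k)\frac{\log y_i-\log y_k}{y_i-y_k},\qquad 2\le\tau_{ik}\le2+|\log(y_i/y_k)|\le C\ell.$$

For general $E$, we have $|\mathcal T(E)_{ik}|\le\tau_{ik}(|E_{ik}|+|E_{ki}|)$. Therefore

$$\langle S^-,\mathcal T(S^-)\rangle\ge2a^2,\qquad \|\mathcal T(E_u)\|_F\le C\ell\|E_u\|_F.$$

The cross term has a favorable sign. With $J_z=(Y+zI)^{-1}$, the identities $YJ_z=I-zJ_z$ and $S^+S^-=0$ give

$$\langle S^-,\mathcal T(S^+)\rangle=-2\int_0^\infty z\operatorname{tr}(S^-J_zS^+J_z)\,dz\le0.$$

Integrate over $u$ and use $-S=S^--S^+$. Since the logarithm is operator monotone and $S^-\succeq0$, (15) yields

$$
\begin{aligned}
\langle S_t^-,\log Y_{t+1}-\log Y_t\rangle
&\ge2ha^2-C\ell ha(\bar b+\gamma a)-4h\lambda M\\
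&\ge h_ta_t^2-C\ell^2h_t\bar b_t^2.
\end{aligned}\tag{16}
$$

The last line uses $\gamma=\ell^{-2}$ and $\lambda M\le\epsilon_0^2$.

**Step 2: summation.** We have

$$S_{t+1}-S_t=\Gamma_{t+1}\mathcal S(\bar G_{t+1}-\bar G_t)\Gamma_{t+1}^T+H_tS_tH_t-S_t.$$

Using $\|EE'\|_*\le\|E\|_F\|E'\|_F$ and Lemma A.3,

$$\|S_{t+1}-S_t\|_*\le2\|\bar G_{t+1}-\bar G_t\|_*+Ch_tb_ta_t.$$

Summation by parts, (14) and (15) bound the sum of the left sides of (16) by

$$C\ell M+C\ell^2\sum\|\bar G_{t+1}-\bar G_t\|_*+C\ell^2\sum h_tb_ta_t.$$

The last term is at most $\frac12\sum h_ta_t^2+C\ell^4\sum h_tb_t^2$. This proves the stated bound with $a_t^2$ on the left. Finally, (7) gives $\|\nabla f(X_t)\|_F^2\le C(a_t^2+\bar b_t^2)$. ∎

### A.6. Completing the Proof

Apply Lemma A.5 with $\bar G_t=\nabla f(X_t)$. By condition 3 and Lemma A.1,

$$\ell^2\|\bar G_{t+1}-\bar G_t\|_*\le3\ell^2L\delta\,h_tb_t=3\ell^4\epsilon_0h_tb_t\le3\ell^4h_tb_t^2.$$

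Every admissible window therefore satisfies

$$\sum_{t\in\mathcal I}h_t\|\nabla f(X_t)\|_F^2\le C\ell M+C\ell^4\sum_{t\in\mathcal I}h_tb_t^2.\tag{17}$$

Except possibly in the last window, $\ell M\le\lambda M\sum_{\mathcal I}h_t\le\sum_{\mathcal I}h_tb_t^2$. Sum (17) over the admissible windows, apply Lemma A.1, and use $\sum_th_t\le\gamma T/\epsilon$. We obtain

$$\sum_{t\text{ in admissible windows}}h_t\big(\|\nabla f(X_t)\|_F^2+D_t^2\big)\le C\Big(\ell M+\frac{\ell^4\Delta}{\delta}+\frac{\gamma\epsilon T}{\ell^2}\Big).$$

If $\|\nabla f(X_t)\|_F>\epsilon$, then

$$\frac{\gamma\epsilon}{h_t}=\epsilon^2+\epsilon\|G_t\|_F+D_t^2\le3\big(\|\nabla f(X_t)\|_F^2+D_t^2\big).$$

Each such index contributes at least $\gamma\epsilon/3$ to the sum. The number of them in admissible windows is therefore at most

$$C\Big(\frac{\ell^3M}{\epsilon}+\frac{\ell^6\Delta}{\delta\epsilon}+\frac{T}{\ell^2}\Big).\tag{18}$$

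With $\delta=\epsilon/(L\ell)$ and the assumed bound on $T$, this is at most $CT/\ell^2$. This settles the case $A_0=0$.

If $A_0\ne0$, we also discard the first window. Its number of steps is

$$\gamma^{-1}\sum_{t<s_1}h_t\big(\epsilon+\|G_t\|_F+D_t^2/\epsilon\big)\le22r+\frac1{\gamma\epsilon}\sum_{t<T}h_tD_t^2.$$

By Lemma A.1 and $T\ge\ell^2r$, this too is at most $CT/\ell^2$. In both cases the total is at most $T/\ell$. ∎

### A.7. Several Adapted Layers

Suppose $p$ layers carry adapters of rank $r$ and share the step size. Identify a tuple of matrices with its direct sum, so that nuclear norms and squared Frobenius norms add. Let $d$ be the sum of all layer dimensions, and assume $\epsilon\le M/\sqrt p$.

The direct sums of the factors obey the same noiseless update, so the deterministic lemmas apply to them. The only change is in Step 2 of Lemma A.2, where $\lambda\sqrt{pr}\le M$ replaces $\lambda\sqrt r\le\epsilon$. The error there is still at most $ChM$.

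In Lemma A.4, stack the layers' matrices $F$ vertically into a $d\times r$ matrix. Both $\theta_t$ and $\Xi_t$ are then block diagonal across layers, and the Gaussian coupling takes place within those blocks. Theorem 5.1 thus holds for the joint gradient of all adapted layers.

## Appendix B. Proof of Theorem 5.2

Of condition 3, Lemmas A.1–A.5 use only Frobenius smoothness. Of the value of $\delta$, they use only $L\delta\le\epsilon$. They therefore remain valid.

On an admissible window $\mathcal I=[s_j,s_{j+1})$, take the constant reference $\bar G_t=\nabla f(X_{s_j})$. Let $w=\sum_{\mathcal I}h_t\le11\ell/\lambda$. By Lemma A.1 and Cauchy–Schwarz,

$$\sum_{t\in\mathcal I}h_t\|\nabla f(X_t)-\bar G_t\|_F^2\le w\Big(3L\delta\sum_{t\in\mathcal I}h_tb_t\Big)^2\le9(L\delta w)^2\sum_{t\in\mathcal I}h_tb_t^2.$$

Since $L\delta w\le11$, Lemma A.5 again gives (17), and hence (18). The middle term of (18) is now $\ell^4L\Delta r/(M\epsilon)$. The assumed bound on $T$ finishes the proof as in Appendix A.6. ∎

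## Appendix C. Proof of Proposition 5.3

**(a)** Let $k=\lfloor M^2/(4\epsilon^2)\rfloor$, so that $k\ge M^2/(8\epsilon^2)$. Put $s=M/L$. Write $X_{[k]}$ for the leading $k\times k$ block of $X$, and set

$$E(X)=X_{[k]}-\frac{2s}{\sqrt k}I_k,\qquad f(X)=2\epsilon\int_0^{\|E(X)\|_F}\min\{u/s,1\}\,du.$$

This loss is convex. Its gradient is supported on the leading block, where it equals $2\epsilon$ times the projection of $E(X)/s$ onto the Frobenius unit ball.

The gradient therefore has nuclear norm at most $2\epsilon\sqrt k\le M$, and condition 3 holds with constant $2\epsilon\sqrt k/s\le L$. Also $f\ge0$ and $f(0)\le4\epsilon s\le\Delta$.

If $\operatorname{rank}X\le k/2$, the Eckart–Young theorem gives $\|E(X)\|_F\ge\sqrt2\,s$. Hence $\|\nabla f(X)\|_F=2\epsilon$.

**(b)** Carmon et al. (2020, Theorem 1) prove that, in sufficiently high dimension, deterministic methods need $cL\Delta/\epsilon^2$ queries for functions with $L$-Lipschitz gradient and initial gap at most $\Delta$. Their hard instances are rotations and rescalings of a function of $N=\Theta(L\Delta/\epsilon^2)$ variables. By their Lemma 3, its gradient has norm at most $23\sqrt N$. After rescaling, the gradient has norm at most $C\epsilon\sqrt N\le C\sqrt{L\Delta}$.

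Apply such a function to the first row of $X$. Its gradients and their differences have rank at most one, so their nuclear and Frobenius norms agree. Assumption 4.1 holds, and the lower bound carries over. ∎
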